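# Matrix-Free Methods on a Fixed Spectrum: Polynomial Filters and the Near-Optimality of Lanczos for the Trust-Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large trust-region subproblems are usually solved by Lanczos methods, which access the Hessian only through matrix-vector products. Such methods are known to be nearly optimal on specially constructed spectra. This paper treats an arbitrary fixed real spectrum, with no assumption on multiplicities. Consider any adaptive randomized method that knows the eigenvalues, receives a Gaussian vector, and makes $q$ products with a randomly rotated real symmetric matrix. We prove that its mean linear response agrees on the spectrum with a polynomial of degree $O(q\log^2(1/\eta))$, up to $\eta$ times the root mean square norm of its output. Here $\eta\le 1/2$ is any lower bound on the relative gaps between distinct eigenvalues. As a consequence, Lanczos with one extra random vector matches every matrix-free method that solves all trust-region subproblems with a given Hessian spectrum, the hard case included. The loss is a factor polylogarithmic in the dimension, the inverse accuracy and the inverse of the smallest gap. Exact arithmetic is assumed.

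## 1 Introduction

The trust-region subproblem is

$$\min\ \psi(x)=\tfrac12x^TAx+g^Tx\qquad\text{s.t.}\quad\|x\|\le\Delta, \tag{1}$$

where $A=A^T\in\mathbb R^{n\times n}$ has eigenvalues $\delta_1\le\dots\le\delta_n$. It supplies the steps of many optimization methods and regularizes ill-posed problems. When $A$ cannot be factored, one turns to matrix-free methods, which use only products $v\mapsto Av$.

Sorensen [16], Rendl and Wolkowicz [12], and Santos and Sorensen [13] solve (1) by applying Lanczos methods to the bordered matrix

$$B_\alpha=\begin{pmatrix}\alpha&g^T\\ g&A\end{pmatrix}.$$

The method of [13] uses a second eigenpair to handle the hard case, in which $g$ has no component in the eigenspace of $\delta_1$. Gould, Lucidi, Roma and Toint [9] restrict (1) directly to a Krylov space. In [13] the cost is compared with that of conjugate gradients on the same matrix. This raises a basic question. *For the spectrum at hand, could some other use of the products do much better than a Krylov method?*

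Worst-case theory does not answer this question. Upper bounds that cover the hard case are given in [4, 10], and lower bounds for deterministic methods in [4, 11]. For randomized methods, the lower bounds of [3, 14] rely on particular random matrix ensembles.

The closest result for a prescribed spectrum is the simulation lemma of Chewi, de Dios Pont, Li, Lu and Narayanan [6]. When $q^2<n$, it replaces $q$ adaptive products by a block Krylov method with about $q$ starting vectors and $q^2$ products. It yields strong lower bounds for spectra constructed with very large multiplicities [1, 6, 7]. For a general spectrum, and in particular for simple eigenvalues, it leaves a quadratic loss, and it gives nothing beyond $\sqrt n$ products.

The purpose of this work is to replace the quadratic loss by a polylogarithmic one. Theorem 1 shows that the mean linear response of any $q$-product method to a Gaussian input is close to a polynomial of degree $O(q\log^2(1/\eta))$. The parameter $\eta$ is both the approximation error and a lower bound on the relative gaps between distinct eigenvalues. The method may know the spectrum exactly. There is no condition on the dimension or the multiplicities, and the spectrum is neither perturbed nor enlarged.

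Theorem 2 applies this to (1), scaled so that $\|A\|\le1$ and $\Delta=1$. Suppose some method reaches accuracy $\varepsilon$ with $q$ products, for every $g$ and every Hessian with a given spectrum. Then a Lanczos method that knows nothing about the spectrum reaches the same accuracy with $O(q\log^4(2n/(\mu\varepsilon)))$ products, where $\mu$ bounds the gaps between distinct eigenvalues from below.

The strategy is analogous to the polynomial method for quantum algorithms [2]. Here the polynomial is a determinant of degree $2q$, and each eigenvalue contributes an inverse square root of it. Simple eigenvalues make these square roots difficult to cancel. Lemma 5, the main step, overcomes this by moving neighboring eigenvalues together.

In §2 we describe the model and derive the determinant representation. The polynomial is obtained in §3. The trust-region algorithm and its analysis are in §4. Linear systems and eigenvectors are treated in §5, and §6 contains conclusions.

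## 2 Structure of the Problem

Fix $D=\operatorname{diag}(\delta_1,\dots,\delta_n)$. Let $A=UDU^T$, where $U$ is orthogonal with columns $u_j$. A *method with $q$ products*, $q\ge1$, receives $g$, chooses $v_1,\dots,v_q$ one after another, observes each $Av_t$, and returns a vector $x$. Its choices are arbitrary Borel functions of $D$, $g$, the earlier answers and its own random numbers.

In §2 and §3, $U$ is Haar distributed and $g$ is an independent standard Gaussian vector. The *response* of the method is

$$c(\delta_j)=\mathbb E\,[(u_j^Tx)(u_j^Tg)].$$

By symmetry, equal eigenvalues have equal responses. If $x=f(A)g$, then $c=f$ on the spectrum.

We first express a method in a form that makes sense for any list of eigenvalues. Put $b=q+1$. Let $Y=(y_1,\dots,y_N)$ be a list of real numbers, and let $Z\in\mathbb R^{N\times b}$ have independent standard Gaussian rows $z_j^T$. A column $v(\lambda)$ of $b$ polynomials *represents* the vector in $\mathbb R^N$ with entries $z_j^Tv(y_j)$.

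A *program* consists of Borel maps $\Gamma_1,\dots,\Gamma_{q+1}$. Starting from $V_0=I_b$, it forms

$$\gamma_t=\Gamma_t(G_{t-1}),\qquad V_t(\lambda)=[\,V_{t-1}(\lambda),\ \lambda V_{t-1}(\lambda)\gamma_t\,],\qquad t=1,\dots,q. \tag{2}$$

Here $G_t$ is the Gram matrix of the vectors represented by the columns of $V_t$. It contains the earlier Gram matrices as leading blocks. The output $\tilde x$ is the vector represented by $V_q\gamma_{q+1}$, where $\gamma_{q+1}=\Gamma_{q+1}(G_q)$.

The next lemma is a version of the rotation argument in [6, 11].

**Lemma 1:** *For every method with $q$ products and $\|x\|\le1$, there is a random program, independent of $Z$, whose output on $Y=(\delta_1,\dots,\delta_n)$ satisfies $\|\tilde x\|\le1$ and $\mathbb E[\tilde x_jZ_{j1}]=c(\delta_j)$.*

**Proof:** We reveal $U$ gradually. At each stage it is known on a subspace $\mathcal W$. Given everything revealed so far, it is uniform among the orthogonal matrices with those values. This property is preserved by two operations:

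- For a unit vector orthogonal to $U\mathcal W$, draw its preimage uniformly from the unit sphere of $\mathcal W^\perp$.
- For a unit vector orthogonal to $\mathcal W$, draw its image uniformly from the unit sphere of $(U\mathcal W)^\perp$.

To start, let $U^Tg$ be the first column of $Z$, and draw the direction of $g$ from auxiliary random numbers.

At product $t$, if $v_t\notin U\mathcal W$, apply the first operation to its normalized component orthogonal to $U\mathcal W$. As the preimage, take the normalized projection onto $\mathcal W^\perp$ of column $t+1$ of $Z$, which has not yet been used. Now $U^Tv_t$ is represented by $V_{t-1}\gamma_t$ for some $\gamma_t$, and $DU^Tv_t$ is represented by the new column in (2). If $DU^Tv_t\notin\mathcal W$, apply the second operation to its normalized component orthogonal to $\mathcal W$, using auxiliary random numbers. This determines $Av_t$.

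All coefficients in these orthogonalizations are functions of the current Gram matrix and the auxiliary numbers, among which we include those of the method. We have therefore described a program. Let its output be $U^T$ times the projection of $x$ onto $U\mathcal W$. The remaining part of $U^Tx$ has conditional mean zero, so the response is unchanged. □

It is convenient to have finitely many branches, selected with smooth probabilities. A *branch* $\omega$ is a fixed sequence $\gamma_1,\dots,\gamma_{q+1}$. Its final Gram matrix and output are denoted by $G_\omega$ and $\tilde x_\omega$.

**Lemma 2:** *Let a program satisfy $\|\tilde x\|\le1$ almost surely on $(\delta_1,\dots,\delta_n)$. Its responses can be approximated arbitrarily well by*

$$\mathbb E\sum_\omega\phi_\omega(G_\omega)\,(\tilde x_\omega)_jZ_{j1},\qquad j=1,\dots,n, \tag{3}$$

*where the sum is finite and the $\phi_\omega\ge0$ are smooth with compact support. Moreover, for every $Y$ and $Z$ we have $\sum_\omega\phi_\omega(G_\omega)\le1$, and $\phi_\omega(G_\omega)\ne0$ implies $\|\tilde x_\omega\|\le2$.*

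**Proof:** Apply the theorems of Lusin and Tietze to each $\Gamma_t$, using the law of $G_{t-1}$. This gives a program with continuous maps whose run differs from the original one with arbitrarily small probability.

Fix $\rho>0$. For each $t$, choose finitely many smooth functions $\chi_{t,k}\ge0$ with supports of diameter at most $\rho$. Their sum is to be at most one everywhere and equal to one on the ball of radius $1/\rho$. Choose a point $G_{t,k}$ in each support. At step $t\le q+1$, use $\gamma_t=\Gamma_t(G_{t,k})$ with probability $\chi_{t,k}(G_{t-1})$, and return zero with the remaining probability.

Finally, keep the output with a probability that is a smooth function of its squared norm $\gamma_{q+1}^TG_q\gamma_{q+1}$, equal to one below $2$ and to zero above $4$. Let $\phi_\omega$ be the product of the probabilities along the branch $\omega$.

The stated bounds hold by construction. As $\rho\to0$, continuity shows that the output converges to the original one wherever the first modification left the run unchanged. All outputs are bounded, so dominated convergence completes the proof. □

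Fix such a family. By Fourier inversion on the real symmetric matrices,

$$\phi_\omega(G)=\int\hat\phi_\omega(\Theta)\,e^{-\mathrm i\operatorname{tr}(\Theta G)/2}\,d\Theta,$$

where $\hat\phi_\omega$ is a Schwartz function. For a continuous function $F(\omega,\Theta)$ of polynomial growth in $\Theta$, put

$$\langle F\rangle=\sum_\omega\int\hat\phi_\omega(\Theta)F(\omega,\Theta)\,d\Theta .$$

With $V=V_q(\lambda)$ taken on the branch $\omega$, define

$$P(\lambda)=I+\mathrm iV\Theta V^T,\qquad p(\lambda)=\det P(\lambda),\qquad R(\lambda)=(V\gamma_{q+1})^T\operatorname{adj}P(\lambda)\,e_1 .$$

The dependence on $(\omega,\Theta)$ is suppressed. For real $y$ we have $|p(y)|\ge1$. We fix the square root by $p(y)^{-1/2}=\mathbb E\exp(-\mathrm iz^TV(y)\Theta V(y)^Tz/2)$, with $z$ standard Gaussian. This function is smooth in $y$. For a list $Y$, write

$$\Lambda_Y=\prod_{y\in Y}p(y)^{-1/2}.$$

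**Lemma 3:** *The polynomials $p$ and $R$ have degree at most $2q$. On any list $Y$, the expression (3) equals $\langle R(y_j)p(y_j)^{-1}\Lambda_Y\rangle$.*

**Proof:** Write $V=[I,X]$. By (2), $X(I-\lambda C_1)=\lambda C_0$ for constant matrices $C_0$ and $C_1$, with $C_1$ strictly upper triangular.

Any minor of $X$ is, up to sign, the determinant of a $q\times q$ matrix made of rows of $X$ and rows of $I_q$. Multiplication on the right by $I-\lambda C_1$ preserves this determinant and makes every entry affine in $\lambda$. Thus all minors of $X$, and hence of $V$, have degree at most $q$.

By the Cauchy–Binet formula, $\det(VCV^T)$ has degree at most $2q$ for every constant matrix $C$. Both $p=\det P$ and $p+R=\det(P+e_1(V\gamma_{q+1})^T)$ have this form.

For the second claim, observe that $\operatorname{tr}(\Theta G_\omega)=\sum_lz_l^TV(y_l)\Theta V(y_l)^Tz_l$. The rows are independent. Each row $l\ne j$ contributes the factor $p(y_l)^{-1/2}$. For row $j$, use

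$$\mathbb E\big[zz^Te^{-\mathrm iz^TV\Theta V^Tz/2}\big]=P^{-1}p^{-1/2}.\qquad\square$$

We measure functions of $(\omega,\Theta)$ by the seminorm

$$\|F\|_*=\sup_Y|\langle F\Lambda_Y\rangle|,$$

where $Y$ ranges over all finite real lists, including the empty one. It is finite because $|\Lambda_Y|\le1$. The definition and Lemmas 2 and 3 give

$$\|F\Lambda_Y\|_*\le\|F\|_*,\qquad \|R(y)p(y)^{-1}\Lambda_Y\|_*\le2\quad(y\in Y). \tag{4}$$

In particular, division by $p(t)$ for real $t$ does not increase the seminorm. The rapid decay of $\hat\phi_\omega$ justifies all differentiations under $\langle\cdot\rangle$ below.

## 3 The Polynomial Filter

By Lemma 3, the smoothed response is $\langle R(\lambda)p(\lambda)^{-1}\Lambda_D\rangle$, where $D$ also denotes the list of eigenvalues. We shall show that its divided differences of high order are small.

Assume for now that the spectrum lies in $[0,1]$ and that distinct eigenvalues differ by at least $\eta\in(0,1/2]$. Put $L=\log_2(1/\eta)$. We use three positive integers $a,k,\ell$, each of which will be of order $L$. Set

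$$m=2qa+1,\qquad K=m\ell .$$

The constants in $O(\cdot)$ are absolute, and in particular do not depend on $a,k,\ell$.

Fix any $K+1$ distinct eigenvalues $\tau_0<\dots<\tau_K$, so that $K\le1/\eta$. The points $\xi_i=\tau_{i\ell}$ define $m$ *blocks* $[\xi_{i-1},\xi_i]$. A *transversal* consists of one real point from each block, with mutual distances at least $\eta$.

### 3.1 A Weight Function

For complex $\zeta$, define

$$H(\zeta)=\sum_{i=1}^m\ln\big|\operatorname{Re}\zeta-\xi_i+\mathrm i(|\operatorname{Im}\zeta|+\eta)\big|-H_0,\qquad W(\zeta)=e^{H(\zeta)/a},$$

where $H_0$ is chosen so that $\min H=0$. The function $H$ is harmonic in the upper half-plane and increases with $|\operatorname{Im}\zeta|$. Its minimum is attained in $[0,1]$. Evaluation at $\zeta=1/2$ shows that $H_0\le0$.

Since the $\xi_i$ are $\eta$-separated,

$$\sum_i\frac{\eta}{\max(|\zeta-\xi_i|,\eta/2)}=O(L). \tag{5}$$

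In particular, increasing $|\operatorname{Im}\zeta|$ by $\eta$ increases $H$ by $O(L)$.

**Lemma 4:** *Let $y_1,\dots,y_m$ be a transversal. For every complex $\zeta$,*

$$\prod_i\max(|\zeta-y_i|,\eta/2)=e^{H_0+H(\zeta)+O(L)}. \tag{6}$$

*Suppose also that $a/L$ exceeds a suitable absolute constant. If a polynomial $f$ of degree at most $2q$ satisfies $|f(y_i)|\le MW(y_i)$ for all $i$, then $|f|\le2MW$ on $\mathbb C$.*

**Proof:** The function $t\mapsto\ln\max(|\zeta-t|,\eta/2)$ has at most two monotone pieces on $[0,1]$, and its total variation there is $O(L)$. The intervals $[y_i,\xi_i]$ have disjoint interiors. Replacing every $y_i$ by $\xi_i$ therefore changes the logarithm of the product by $O(L)$. By (5), the resulting logarithm differs from $H_0+H(\zeta)$ by $O(L)$. This proves (6).

By (6), the $i$th Lagrange basis polynomial of the transversal has modulus at most $e^{H(\zeta)-H(y_i)+O(L)}$. Since $\deg f^a\le m-1$, interpolation gives

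$$|f(\zeta)|^a\le mM^ae^{H(\zeta)+O(L)}.$$

Take $a$th roots and use $m\le1/\eta$. □

### 3.2 Merging Neighboring Eigenvalues

Let

$$w(\zeta)=\Big|e^{-H_0}\prod_{i=1}^m(\zeta-\xi_i)\Big|^{1/a}.$$

For $a/L$ large, (6) gives $W/2\le w\le2W$ at all points whose distance from $\xi_1,\dots,\xi_m$ is at least $\eta/2$.

Call a gap $[\tau_j,\tau_{j+1}]$ *good* if $w$ is monotone on it and its length is at most $1/16$ of its distance from the ends of its block.

Each block has only $O(L)$ gaps that are not good. Indeed, $\ln w$ is concave inside the block, so monotonicity fails on at most one gap. Set aside the two end gaps and a gap containing the midpoint. Across any other gap that is too long, the distance to the nearer end grows by a factor of at least $17/16$. That distance stays in $[\eta,1]$.

We may therefore take $\ell=2k+O(L)$ and select $k+1$ pairwise disjoint good gaps in each block, numbered $0,\dots,k$. Let $S_\nu$ consist of the endpoints of gap number $\nu$ in all the blocks. The sets $S_0,\dots,S_k$ and $\Xi=\{\xi_1,\dots,\xi_m\}$ are disjoint subsets of the spectrum.

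If the two endpoints of a gap coincided at $y$, their factors in $\Lambda_{S_\nu}$ would cancel $p(y)$. The next lemma shows that distinct endpoints serve almost as well.

**Lemma 5:** *For $S=S_\nu$, every $F$ and every complex $\zeta$,*

$$\|F\,p(\zeta)\Lambda_S\|_*\le16\,W(\zeta)\,\|F\|_* .$$

**Proof:** Let $J_i$ be the selected gap in block $i$, and let $d_i\ge\eta$ be its distance from the ends of the block. Name its endpoints $\alpha_i,\beta_i$ so that $w(\alpha_i)\le w(\beta_i)$. For $s\in J_1\times\dots\times J_m$, put

$$\Lambda(s)=\prod_ip(\alpha_i)^{-1/2}p(s_i)^{-1/2},\qquad M=\sup_{s,\,i}\frac{\|Fp(s_i)\Lambda(s)\|_*}{w(s_i)} .$$

Then $\Lambda(\beta)=\Lambda_S$. The supremum is finite, because $|\Lambda(s)|\le1$ and $w(s_i)\ge1/2$.

For any $s$ and $Y$, consider the polynomial

$$f_s(\zeta)=\langle Fp(\zeta)\Lambda(s)\Lambda_Y\rangle .$$

It has degree at most $2q$, and it is bounded by $2MW$ on the transversal $s$. Lemma 4 gives

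$$|f_s(\zeta)|\le4MW(\zeta). \tag{7}$$

On the disc of radius $d_i/2$ about $s_i$, the restriction of $w$ to the real axis extends to an analytic function of modulus $w\ge W/2$. Cauchy's estimate then yields

$$|(f_s/w)'(s_i)|\le16M/d_i. \tag{8}$$

Now let $s_i=t$ vary in $J_i$ with the other coordinates fixed, and put $v(t)=f_s(t)$. The variable $t$ enters through $p(t)p(t)^{-1/2}$, whose derivative is $\frac12p'(t)p(t)^{-1/2}$. Hence $v'(t)=\frac12f_s'(t)$, and

$$\big(v\,w^{-1/2}\big)'(t)=\tfrac12\,w(t)^{1/2}\,(f_s/w)'(t).$$

On the right-hand sides, $s$ is held fixed during the differentiation.

At $t=\alpha_i$ the factor $p(\alpha_i)$ cancels, so $|v(\alpha_i)|\le\|F\|_*$. Moreover, $w$ does not decrease on the way from $\alpha_i$ to $t$. Integrating and using (8), we obtain

$$\frac{|v(t)|}{w(t)}\le\frac{\|F\|_*}{\sqrt{w(t)w(\alpha_i)}}+\frac12\cdot\frac{d_i}{16}\cdot\frac{16M}{d_i}\le2\|F\|_*+\frac M2 .$$

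Taking the supremum over $Y$, $s$ and $i$ gives $M\le4\|F\|_*$. The result follows from (7) with $s=\beta$. □

### 3.3 Divided Differences

Put $\Pi(\zeta)=\prod_{j=0}^K(\zeta-\tau_j)$ and $T=\sum_j|\Pi'(\tau_j)|^{-1}$. The next proof uses an almost analytic extension, a standard device described in [8].

**Lemma 6:** *The integers $a,k,\ell=O(L)$ can be chosen, depending only on $\eta$, so that every method with $q$ products and $\|x\|\le1$ satisfies*

$$\Big|\sum_{j=0}^K\frac{c(\tau_j)}{\Pi'(\tau_j)}\Big|\le\eta T .$$

**Proof:** The inequality is preserved under averages and limits. By Lemmas 1–3, we may assume that $c(\lambda)=\langle R(\lambda)p(\lambda)^{-1}\Lambda_D\rangle$, with $|c|\le2$ on the spectrum.

*The region where $H$ is large.* The points $\tau_1,\dots,\tau_K$ split into $\ell$ transversals. By (6), for $|\zeta|<4$,

$$\prod_{j=0}^K\max(|\zeta-\tau_j|,\eta/2)=e^{\ell(H_0+H(\zeta)+O(L))}. \tag{9}$$

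Let $\zeta_0$ lie at height $\eta$ above a minimizer of $H$, so that $H(\zeta_0)=O(L)$. The partial fraction expansion of $1/\Pi$ gives

$$T\ge\eta/|\Pi(\zeta_0)|\ge e^{-\ell(H_0+O(L))}.$$

At most one node lies at distance less than $\eta/2$ from any $\zeta$. It follows from (9) that, for $|\zeta|<4$,

$$\frac1{|\Pi(\zeta)|}\le Te^{-\ell(H(\zeta)-O(L))}\Big(1+\sum_j\frac1{|\zeta-\tau_j|}\Big),\qquad \frac1{|\Pi'(\tau_j)|}\le Te^{-\ell(H(\tau_j)-O(L))}.$$

Since $K\le1/\eta$, there is an absolute constant $C_*$ such that

$$\iint_{|\zeta|<4,\ H\ge C_*L}\frac1{|\Pi|}\ +\sum_{H(\tau_j)\ge C_*L}\frac1{|\Pi'(\tau_j)|}\ \le\ 10^{-3}\eta^3T. \tag{10}$$

Define the cutoff

$$\chi=\min\{1,\max\{0,\,C_*L+1-H\}\}.$$

Its Lipschitz constant is at most $m/\eta\le\eta^{-2}$. For $|\zeta|\ge4$ we have $H(\zeta)\ge m>a$. Thus, for $a/L$ large, $\chi$ is supported in $|\zeta|<4$.

*Estimates on the support of $\chi$.* Let $\zeta$ lie in this support, and put $t=\operatorname{Re}\zeta$ and $\rho=|\operatorname{Im}\zeta|+\eta$. Then $H(t+\mathrm i\rho)=O(L)$.

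Harnack's inequality in the upper half-plane gives $H(t'+128\mathrm i\rho)=O(L)$ for real $t'$ with $|t'-t|\le128\rho$. By monotonicity in the imaginary part, $H=O(L)$ on the whole disc of radius $128\rho$ about $t$. We now fix $a=O(L)$ large enough for all the earlier requirements, and so that $W\le2$ on every such disc.

By Lemma 5, each polynomial $\langle Fp(\cdot)\Lambda_{S_\nu}\Lambda_Y\rangle$ is bounded by $32\|F\|_*$ on this disc. The Schwarz lemma and Cauchy's estimate give

$$\|F\,(p(t)-p(\zeta))\Lambda_{S_\nu}\|_*\le\tfrac12\|F\|_*,\qquad\|Fp'(t)\Lambda_{S_\nu}\|_*\le\|F\|_*/\eta. \tag{11}$$

Next, apply Lemma 5 to $F=R(\xi_i)p(\xi_i)^{-1}\Lambda_\Xi$. Together with (4), it gives $\|R(\xi_i)\Lambda_\Xi\Lambda_{S_0}\|_*\le32W(\xi_i)$. Since $\deg R\le2q$, Lemma 4 yields

$$\|R(\zeta)\Lambda_\Xi\Lambda_{S_0}\|_*\le64W(\zeta)\le128. \tag{12}$$

*The extension.* With $t=\operatorname{Re}\zeta$, define

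$$\tilde c(\zeta)=\Big\langle\frac{R(\zeta)}{p(t)}\sum_{\nu=0}^{k-1}\Big(1-\frac{p(\zeta)}{p(t)}\Big)^{\nu}\Lambda_D\Big\rangle .$$

This function is smooth and agrees with $c$ on the spectrum. The operator $\bar\partial$ acts only through $t$, and the resulting sum telescopes:

$$\bar\partial\tilde c(\zeta)=-\frac k2\Big\langle R(\zeta)\,\frac{p'(t)}{p(t)^2}\Big(1-\frac{p(\zeta)}{p(t)}\Big)^{k-1}\Lambda_D\Big\rangle .$$

The product $\Lambda_D$ contains the factors $\Lambda_\Xi,\Lambda_{S_0},\dots,\Lambda_{S_k}$. Start from (12), and apply (11) with a different set $S_\nu$ for each factor $p(t)-p(\zeta)$ or $p'(t)$. The remaining factors are handled by (4). On the support of $\chi$ this gives

$$|\tilde c|\le256,\qquad|\bar\partial\tilde c|\le128\,k\,2^{-k}/\eta .$$

The Cauchy–Pompeiu formula and partial fractions now give

$$\sum_j\frac{c(\tau_j)}{\Pi'(\tau_j)}=\sum_j\frac{(1-\chi(\tau_j))c(\tau_j)}{\Pi'(\tau_j)}-\frac1\pi\iint\frac{\tilde c\,\bar\partial\chi}{\Pi}-\frac1\pi\iint\frac{\chi\,\bar\partial\tilde c}{\Pi}.$$

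By (10), the first two terms together have modulus at most $\eta T/2$. Partial fractions also show that $\pi^{-1}\iint_{|\zeta|<4}|\Pi|^{-1}\le10T$. The last term is therefore at most $1280\,k2^{-k}T/\eta$ in modulus, which is at most $\eta T/2$ for a suitable $k=O(L)$. □

We can now state the main result.

**Theorem 1:** *There is an absolute constant $C$ with the following property. Let $0<\eta\le1/2$, and let the distinct eigenvalues of $D$ differ by at least $\eta(\delta_n-\delta_1)$. Let $U$ be Haar distributed, and let $g$ be an independent standard Gaussian vector. For every method with $q$ products and $\mathbb E\|x\|^2<\infty$, there is a real polynomial $f$ such that*

$$\deg f\le Cq\log^2(1/\eta),\qquad\max_j|c(\delta_j)-f(\delta_j)|\le\eta\,(\mathbb E\|x\|^2)^{1/2}.$$

**Proof:** The case $\delta_1=\delta_n$ is trivial. Otherwise, an affine change of $A$ maps $[\delta_1,\delta_n]$ onto $[0,1]$ and does not change the number of products.

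Suppose first that $\|x\|\le1$. If there are at most $K$ distinct eigenvalues, interpolate $c$. Otherwise we use the classical description of best uniform approximation on a finite set [5, Ch. 2]. The least error attainable with degree less than $K$ is the maximum of $|\sum_jc(\tau_j)/\Pi'(\tau_j)|/T$ over all choices of $K+1$ distinct points. By Lemma 6 this is at most $\eta$, and $K=O(qL^2)$.

In general, scale the output so that $\mathbb E\|x\|^2=1$. Replace $x$ by zero when $\|x\|>\rho:=8/\eta^2$. By the inequalities of Hölder and Markov, this changes each response by at most $3^{1/4}\rho^{-1/2}\le\eta/2$. Divide the new output by $\rho$, and apply the bounded case with $\eta/(2\rho)$ in place of $\eta$. □

The same polynomial competes with the method for every quadratic loss of the following kind.

**Corollary 1:** *In the setting of Theorem 1, for all real functions $h$ and $\varphi$ on the spectrum,*

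$$\big(\mathbb E\|\varphi(A)(f(A)g-h(A)g)\|^2\big)^{1/2}\le\big(\mathbb E\|\varphi(A)(x-h(A)g)\|^2\big)^{1/2}+\eta\,\|\varphi(D)\|_F\,(\mathbb E\|x\|^2)^{1/2}.$$

**Proof:** The square of the left-hand side is $\sum_j\varphi(\delta_j)^2(f(\delta_j)-h(\delta_j))^2$. By the Cauchy–Schwarz inequality,

$$(c(\delta_j)-h(\delta_j))^2\le\mathbb E\big(u_j^Tx-h(\delta_j)u_j^Tg\big)^2.$$

Now use Theorem 1 and the triangle inequality. □

## 4 The Algorithm and Its Analysis

Scale (1) so that $\|A\|\le1$ and $\Delta=1$, and let $\psi_*$ be the optimal value. Write $\mathcal K_N(A,v)=\operatorname{span}\{v,\dots,A^{N-1}v\}$ and $\|v\|_M^2=v^TMv$. The algorithm below is the randomized version of the method of [9] studied by Carmon and Duchi [4].

**Algorithm 1:** Given $A$, $g$ and $N$:

- Draw a standard Gaussian vector $z$.
- Build an orthonormal basis of $\mathcal K_N(A,g)+\mathcal K_N(A,z)$ by the block Lanczos process, using at most $2N$ products.
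- Return a minimizer of (1) over this subspace.

After the first coordinate is deleted, the same subspace is contained in the block Krylov space of order $N+1$ generated by $B_\alpha$ from $e_1$ and $(0,z^T)^T$, for any $\alpha$.

Let $0<\varepsilon\le1$. We say that a method *solves the spectrum $D$ to accuracy $\varepsilon$* if, for every orthogonal $U$ and every $g$, it returns with probability at least $1/2$ a feasible $x$ with $\psi(x)\le\psi_*+\varepsilon$.

Let $\mu\in(0,1]$ be a lower bound on the gaps between distinct eigenvalues. In this section we set

$$L=\log_2\frac{2n}{\mu\varepsilon},\qquad\sigma=\min(\delta_1,0)-\frac\varepsilon4,\qquad\theta=\frac{\varepsilon}{1000n}.$$

**Lemma 7:** *If a method with $q$ products solves $D$ to accuracy $\varepsilon$, then there is a polynomial $r$ of degree $d=O(qL^4)$ with $r(\sigma)=1$ and $|r(\delta_j)|\le\theta$ for all $j$.*

**Proof:** We turn the method into a linear solver for $M=A-\sigma I$, whose spectrum lies in $[\varepsilon/4,3]$. For a vector $h\neq0$, put

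$$\Phi(x)=\tfrac12x^TMx+h^Tx,\qquad x_h=-M^{-1}h,\qquad\Phi_*=\Phi(x_h)=-\tfrac12\|x_h\|_M^2 .$$

Suppose that $t=\|x_h\|\in[16,32]$, and run the method with linear term $h$. We have $\Phi(x)=\psi(x)+|\sigma|\|x\|^2/2$, and $x_h/t$ is a unit vector. A successful output therefore satisfies

$$\Phi(x)\le\Phi(x_h/t)+\varepsilon\le\Phi_*/t+\varepsilon\le\Phi_*/(2t)\le\Phi_*/64 .$$

The third inequality uses $|\Phi_*|\ge\varepsilon t^2/8$. Equivalently, $\|x-x_h\|_M^2\le\frac{63}{64}\|x_h\|_M^2$.

For arbitrary $h\ne0$ we have $\|x_h\|/\|h\|\in[1/3,4/\varepsilon]$. Hence one of $O(L)$ known multiples of $h$ has $t\in[16,32]$. Run the method on all of them and undo the scalings. Among the resulting vectors and zero, keep one that minimizes $\Phi$. This round costs $O(qL)$ products. It never increases the squared $M$-norm error, and it multiplies its expectation by at most $127/128$.

Now let $U$ be Haar distributed and $g$ Gaussian. Apply $O(L)$ such rounds, as iterative refinement, to $Mx=-g$. With $O(qL^2)$ products we obtain $\mathbb E\|Mx+g\|^2\le\theta^2/4$. Since the error never increases, we also have $\|x\|\le8\|g\|/\varepsilon$.

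Apply Corollary 1 with weight $\lambda-\sigma$, target $-1/(\lambda-\sigma)$, and $\eta=\min\{\mu/2,\ \theta\varepsilon/(48n)\}$. The polynomial $r=1+(\lambda-\sigma)f$ has degree $O(qL^4)$ and satisfies $\sum_jr(\delta_j)^2\le\theta^2$. □

We also need a standard property of Chebyshev polynomials of finite sets.

**Lemma 8:** *Let $d$ be as in Lemma 7, and let $E$ be a nonempty set of eigenvalues with least element $s$. There is a nonconstant polynomial $r_E$ of degree at most $d$, with $r_E(\sigma)=1$ and all zeros in $[s,\delta_n]$, such that*

$$\max_E|r_E|\le\theta^{(s-\lambda)/(s-\sigma)}\,r_E(\lambda)\qquad(\sigma\le\lambda<s).$$

**Proof:** If $E$ has at most $d$ points, take these points as the zeros. Otherwise, minimize $\max_E|r_E|$ subject to $r_E(\sigma)=1$. By Lemma 7 the minimum is some $\theta'\le\theta$.

By the alternation theorem [5], the minimizer equioscillates at $d+1$ points of $E$. It thus has $d$ real zeros between these points, and it is positive and decreasing to the left of the zeros. It follows that $r_E(s)=\theta'$. Concavity of $\ln r_E$ on $[\sigma,s]$ gives $r_E(\lambda)\ge(\theta')^{(\lambda-\sigma)/(s-\sigma)}$, which implies the claim. □

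**Theorem 2:** *There is an absolute constant $C$ with the following property. Let $\|D\|\le1$, $\Delta=1$ and $0<\varepsilon\le1$, and let distinct eigenvalues of $D$ differ by at least $\mu\in(0,1]$. Suppose that some method with $q\ge1$ products solves $D$ to accuracy $\varepsilon$. Then, for every $A$ with spectrum $D$ and every $g$, Algorithm 1 with*

$$N\ge Cq\log^4\frac{2n}{\mu\varepsilon}$$

*returns $x$ with $\psi(x)\le\psi_*+\varepsilon$ with probability at least $9/10$.*

**Proof:** It suffices to find such a point in the subspace when $N\ge2d$.

By the optimality conditions [15], a solution $x_*$ satisfies $(A-\lambda_*I)x_*=-g$ for some $\lambda_*\le\min(\delta_1,0)$, and $\|x_*\|=1$ if $\lambda_*<0$. Put $\lambda=\min(\lambda_*,\sigma)$ and

$$x_\lambda=-(A-\lambda I)^{-1}g=(A-\lambda I)^{-1}(A-\lambda_*I)x_* .$$

Then $\|x_\lambda\|\le1$. Completing the square shows that every feasible $x$ satisfies

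$$\psi(x)-\psi_*\le\tfrac12\|x-x_\lambda\|^2_{A-\lambda I}+\tfrac12|\lambda|(1-\|x\|^2). \tag{13}$$

Let $E$ be the whole spectrum, and put

$$\tilde r=r_E/r_E(\lambda),\qquad y=x_\lambda-\tilde r(A)^2x_\lambda .$$

Since $\tilde r(\lambda)=1$, we have $y\in\mathcal K_{2d}(A,g)$. The location of the zeros of $r_E$ gives

$$\kappa:=\max_E|\tilde r|\le\theta\,\frac{\delta_n-\sigma}{\delta_n-\lambda}.$$

Hence $\kappa\le\theta$ and $\kappa(\delta_n-\lambda)\le3\theta$. It follows that $\|y\|\le1$ and $\|y-x_\lambda\|_{A-\lambda I}^2\le3\theta$. We distinguish three cases.

(i) Suppose $\lambda=\lambda_*$. Then $\|x_\lambda\|=1$, so $1-\|y\|^2\le2\kappa^2$. Since $|\lambda|\le\delta_n-\lambda+1$, (13) gives $\psi(y)-\psi_*\le6\theta\le\varepsilon$.

(ii) Suppose $\lambda=\sigma$ and $\delta_1\ge0$. Then $|\lambda|=\varepsilon/4$, and (13) gives $\psi(y)-\psi_*\le2\theta+\varepsilon/8\le\varepsilon$.

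(iii) Suppose $\lambda=\sigma$ and $\delta_1<0$. This includes the hard case. Let $E'$ consist of the eigenvalues that are at least $\delta_1+\varepsilon/4$. Lemma 8 gives

$$\max_{E'}r_{E'}^2\le\theta\,r_{E'}(\delta_1)^2 .$$

If $E'$ is empty, take $r_{E'}=1$. Let $v$ be the unit vector in the direction of $r_{E'}(A)z$. With probability at least $9/10$ we have $\|z\|^2\le100n(u_1^Tz)^2$, and then

$$\|v\|^2_{A-\sigma I}\le\varepsilon/2+300n\theta=0.8\,\varepsilon .$$

Choose $\tau$ with $\tau\,y^Tv\ge0$ and $\|y+\tau v\|=1$. Then $|\tau|\le1$, and (13) gives

$$\psi(y+\tau v)-\psi_*\le3\theta+0.8\,\varepsilon\le\varepsilon.\qquad\square$$

**Remark:** Algorithm 1 is itself a matrix-free method. For each spectrum, Theorem 2 therefore determines the least number of products needed, in the worst case over $g$ and the eigenvectors, to within a factor $O(L^4)$.

## 5 Further Consequences

In this section $U$ is again Haar distributed, and $\eta$ is as in Theorem 1.

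### 5.1 Linear Systems

Let $A$ be positive definite and $g$ Gaussian. Apply Corollary 1 with $h(\lambda)=1/\lambda$ and $\varphi(\lambda)=\sqrt\lambda$. Conjugate gradients minimizes the $A$-norm error over the Krylov space. After $O(q\log^2(1/\eta))$ steps, its root mean square error is therefore at most that of any $q$-product method, plus $\eta(\operatorname{tr}A\cdot\mathbb E\|x\|^2)^{1/2}$. This supports the use of conjugate gradients as the standard of comparison in [13].

The choice $\varphi(\lambda)=\lambda$ gives the corresponding statement for minimal residual iterations on nonsingular indefinite systems.

### 5.2 Eigenvectors

The next result applies to any simple eigenvalue, whether extreme or interior.

**Corollary 2:** *Let $\eta\le1/100$, and let $\delta_j$ be simple. Suppose that a method with $q$ products and no input vector returns a unit vector $x$ with $\mathbb E(u_j^Tx)^2\ge2/3$. Then some polynomial $f$ of degree $O(q\log^2(1/\eta))$ satisfies $0.52\le f(\delta_j)\le1$, and $|f|\le0.28$ at all other eigenvalues.*

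**Proof:** Draw an independent Gaussian vector $g$ and return $\operatorname{sign}(g^Tx)\,x$. The response at $\delta_i$ is $\sqrt{2/\pi}\,\mathbb E(u_i^Tx)^2$. Apply Theorem 1. □

For Gaussian $z$, with probability at least $9/10$, the tangent of the angle between $f(A)^sz$ and $u_j$ is at most $10\sqrt n\,(0.54)^s$. Thus a single Krylov sequence contains accurate approximations to $u_j$ after a polylogarithmic multiple of $q$ steps.

### 5.3 An Explicit Spectrum

The one-dimensional discrete Laplacian has the simple eigenvalues $2-2\cos(j\pi/(n+1))$, $j=1,\dots,n$. Here we may take $\eta$ of order $n^{-2}$.

Let $n\ge2$, and let $f$ be the polynomial of Corollary 2, with degree $d$. The trigonometric polynomial $f(2-2\cos t)$ is bounded by one at the points $\pm j\pi/(n+1)$. Suppose that $\pi d/(n+1)\le1/10$. Bernstein's inequality then bounds it by $10/9$ everywhere, so the values of $f$ at neighboring eigenvalues differ by at most $1/9$. This contradicts Corollary 2.

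Hence finding any prescribed eigenvector of a randomly rotated discrete Laplacian, in the sense of Corollary 2, takes $\Omega(n/\log^2n)$ products, even though every eigenvalue is known in advance. This is far beyond the range $q^2<n$ of the simulation lemma in [6].

## 6 Conclusions

We have shown that, on a fixed real spectrum, the mean linear response of any matrix-free method is close to a polynomial. Its degree exceeds the number of products by a squared logarithm of the inverse accuracy and the inverse smallest gap. For the trust-region subproblem it follows that adaptivity, randomization and exact knowledge of the eigenvalues together save at most a polylogarithmic factor over Lanczos with one extra random vector.

Several questions remain. We do not know whether the logarithmic factors are necessary, and the bounds become weak when distinct eigenvalues are exponentially close, as in severely ill-posed problems. Theorem 2 compares with methods that handle every $g$, so optimality for each individual pair $(A,g)$ is not established. The results count products in exact arithmetic and do not provide a stopping test.
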